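# The number of roots of the Gaussian likelihood equation in fractional time series models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic theory of the conditional sum of squares estimate of a fractional model concerns a global minimum, whereas the estimate is computed by local search. We count and locate all real roots of the likelihood equation for the memory parameter, which is a polynomial equation of degree about twice the sample size $n$. Almost surely, for large $n$, there are exactly $2\nu+1$ of them. Here $\nu$ is the number of nonzero zeros, in an explicit interval, of the power series whose coefficients are the observations. Only one root lies in $[-0.865n,\,3.701n]$, and we find the best possible constants. False local minima farther out have positive limiting probability for fractional noise with any i.i.d. innovations having four moments. In the Gaussian case this probability is between 0.27 and 0.30. For vector fractional noise, we show that the likelihood equations eventually have a single root in any compact neighborhood of the true value.

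## 1. Introduction

Fractional models describe stationary, nonstationary and overdifferenced time series by means of one real number, the memory parameter $\delta_0$. In the version studied by Hualde and Robinson [11], the observations are

$$x_t=\Delta^{-\delta_0}\{u_t\,1(t>0)\},\qquad u_t=\theta(L;\varphi_0)\varepsilon_t. \tag{1.1}$$

Here $L$ is the lag operator, $\Delta=1-L$, and $(1-s)^{-\zeta}=\sum_{j\ge0}a_j(\zeta)s^j$. The $\varepsilon_t$ are white noise, and the short memory filter $\theta$ is known up to a vector $\varphi_0$ in a compact set $\Psi\subset\mathbb R^p$. The case $\theta\equiv1$, or $p=0$, is fractional noise. With $\phi=1/\theta$, maximizing the Gaussian pseudo-likelihood amounts to minimizing the conditional sum of squares

$$R_n(\delta,\varphi)=\frac1n\sum_{t=1}^n\{\Delta^\delta\phi(L;\varphi)x_t\}^2 .$$

The global minimizer over a fixed compact set is well understood. Its use without a stationarity restriction was advocated in [3], and [11] established consistency and asymptotic normality when $\delta$ ranges over an interval of any finite length. Such results were later obtained for cointegrated systems [12], other vector models [15] and models with deterministic trends [9]; see the survey [10]. The hard step is to show that $R_n$ is large when $\delta\le\delta_0-\frac12$, where it has no finite limit. This does not tell us whether $R_n$ is monotone there. In practice, however, one searches locally or solves

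$$\partial R_n(\delta,\varphi)/\partial\delta=0, \tag{1.2}$$

a polynomial equation of degree $2n-3$ when $x_1\ne0$. We ask how many real roots (1.2) has, and where they are.

We know of no earlier answer, even on a fixed interval containing $\delta_0-\frac12$. For ARMA models, [2] studied stationary points of the limiting likelihood, and [1] counted complex critical points in finite samples. Multiple optima of other fractional criteria have been observed numerically in [4, 8]. The closest precedent is from outside time series: Reeds [16] showed that the number of false maxima of the Cauchy location likelihood is asymptotically Poisson with mean $1/\pi$.

Our answer involves the random function $U(s)=\sum_{t\ge1}u_ts^{t-1}$, $|s|<1$. Its zeros are those of $\sum_{t\ge1}x_ts^{t-1}=(1-s)^{-\delta_0}U(s)$. Define

$$\mathcal S=\{s\in(-1,1):2|\log(1-s)|<1+s\}=(s_-,s_+), \tag{1.3}$$

so that $s_-=-0.3701\ldots$ and $s_+=0.5360\ldots$. We show that each zero $s\neq0$ of $U$ in $\mathcal S$ produces one false minimum and one local maximum, both at $\delta\sim n(1-1/s)$. Apart from the global minimizer there are no other roots. Thus (1.2) has a unique solution in a known interval that expands linearly with $n$, but uniqueness on the whole line can fail however large the sample.

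Section 2 contains this result and its consequences for estimation. Section 3 deals with vector series, and Section 4 with limitations and related points. The lemmas used along the way are stated and proved in Section 5.

## 2. Number and location of roots

### 2.1. Roots in $\delta$

We use two assumptions.

**A1.** The function $\theta(s;\varphi)$ is analytic in $|s|<1$, with real Taylor coefficients and $\theta(0;\varphi)=1$. It is continuous and nonzero on $\{|s|\le1\}\times\Psi$.

**A2.** The sequence $\varepsilon_t$ is stationary and ergodic, $E\varepsilon_t^4<\infty$, $E(\varepsilon_t\mid\mathcal F_{t-1})=0$ and $E(\varepsilon_t^2\mid\mathcal F_{t-1})=1$, where $\mathcal F_t$ is generated by $\varepsilon_j$, $j\le t$.

Assumption A1 covers compact families of stationary and invertible ARMA filters, and requires neither identifiability nor smoothness in $\varphi$. Assumption A2 is that of [11] without the restrictions on conditional third and fourth moments. Taking unit variance loses nothing, because the roots do not depend on scale.

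**Theorem 2.1.** *Let (1.1), A1 and A2 hold. Let $s_1,\dots,s_\nu$ be the zeros of $U$ in $\mathcal S\setminus\{0\}$, repeated according to multiplicity. Almost surely $\nu<\infty$ and, for all large $n$ and every $\varphi\in\Psi$, equation (1.2) has exactly $2\nu+1$ real roots, all simple. Moreover, uniformly in $\varphi$:*

*(i) one root stays in a compact subset of $(\delta_0-\frac12,\infty)$ and is the global minimizer of $R_n(\cdot,\varphi)$;*

*(ii) the others form $\nu$ pairs, each consisting of a local minimum and a local maximum a bounded distance apart, and both members of the $i$th pair satisfy $\delta/n\to1-1/s_i$.*

**Proof.** For power series $g=\sum g_js^j$ and $h=\sum h_js^j$, put $\langle g,h\rangle_N=\sum_{j=0}^Ng_j\bar h_j$, $\|g\|_N^2=\langle g,g\rangle_N$ and $\|h\|_\infty=\sup_{|s|<1}|h(s)|$. We repeatedly use

$$\|hg\|_N\le\|h\|_\infty\|g\|_N,\qquad \|(1-s)^w\|_\infty\le2^{\operatorname{Re}w}e^{\pi|\operatorname{Im}w|/2}\quad(\operatorname{Re}w\ge0). \tag{2.1}$$

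The first inequality follows from Parseval's identity after truncating $g$ at degree $N$.

Let $T$ be the first $t\ge1$ with $u_t\neq0$, which is finite by ergodicity. Write

$$U=s^{T-1}f,\qquad N=n-T,\qquad d=\delta-\delta_0,\qquad y_d=(1-s)^df.$$

Then $f(0)\ne0$, so $\nu<\infty$, and

$$Q(d):=nR_n(\delta_0+d,\varphi)=\|\phi y_d\|_N^2 .$$

Fix a sample path on which Lemmas 3 and 4 hold. Positive constants $c$ and $K$ may depend on this path, but not on $n$, $d$ or $\varphi$. For small $\eta>0$ define

$$\mathcal I_1=[-1-\eta N,\,-\tfrac12+\eta],\qquad \mathcal I_2=[-\tfrac12+\eta,\,1/\eta],\qquad \mathcal I_3=[1/\eta,\,(2+\eta)N],$$

and let $\mathcal I_4$ be the rest of the line. We show that $Q'<0$ on $\mathcal I_1$, $Q'>0$ on $\mathcal I_3$ and $Q''>0$ on $\mathcal I_2$, and then count the roots in $\mathcal I_4$.

For the first two steps, in which the constants do not depend on $\eta$, set

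$$\rho_\sigma(d)=\|(1-\sigma s)y_d\|_N/\|y_d\|_N,\qquad\sigma=\pm1 .$$

By A1 and (2.1), replacing $y_d$ by $\phi y_d$ changes this ratio by a bounded factor. Lemma 1 therefore gives an $\epsilon_0>0$ such that, for all $\varphi$,

$$\rho_{1}(d)\le\epsilon_0\ \Rightarrow\ Q'(d)<0,\qquad \rho_{-1}(d-1)\le\epsilon_0\ \Rightarrow\ Q'(d)>0. \tag{2.2}$$

*Proof for $\mathcal I_1$.* The spectral density of $u_t$ is bounded away from zero, so Lemma 3 gives $\|y_{-1/2+\eta}\|_N^2\ge cN/\eta$ for large $N$. By (2.1) and Lemma 4(a),

$$\rho_1(d)\le4\|f\|_N/\|y_{-1/2+\eta}\|_N\le K\eta^{1/2},\qquad -1\le d\le-\tfrac12+\eta. \tag{2.3}$$

Next let $d\le-1$, $m=\lfloor-d\rfloor$ and $\rho=\rho_1(-1)=\|f\|_N/\|y_{-1}\|_N$. Lemma 2 with $h=1/(1-s)$ gives $\|f\|_N\le(11m\rho)^m\|y_{-m}\|_N$. Hence, by (2.1),

$$\|(1-s)^{m+1}y_d\|_N\le2\|f\|_N\le4(11m\rho)^m\|y_d\|_N .$$

If $11m\rho\le1$, the factor on the right is at most $\{2(11m\rho)^{1/2}\}^{m+1}$. Lemma 2 with $h=1-s$ then yields

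$$\rho_1(d)\le K|d|^{3/2}\rho_1(-1)^{1/2},\qquad d\le-1. \tag{2.4}$$

If $11m\rho>1$, (2.4) holds because $\rho_1(d)\le2$.

By Lemma 4(b), $\rho_1(-1)\le KN^{-1/8}$. Since $3/50<1/16$, the bound (2.4) is $o(1)$ uniformly for $-1-N^{1/25}\le d\le-1$. On the rest of $\mathcal I_1$, Lemma 5(ii) gives $\rho_1(d)\le K\eta\log^5(1/\eta)$. By (2.2), $Q'<0$ on $\mathcal I_1$ if $\eta$ is small and $N$ is large.

*Proof for $\mathcal I_3$.* We bound $\rho_{-1}(d)$ for $1/\eta-1\le d\le(2+\eta)N-1$. On the unit circle $|1+s|^2+|1-s|^2=4$, which implies

$$\|(1+s)^m(1-s)^d\|_\infty\le2^d(4m/d)^{m/2}. \tag{2.5}$$

For $d\le N^{1/5}$, (2.5) with $m=1$ and Lemma 4(b) give $\rho_{-1}(d)\le Kd^{-1/4}\le K\eta^{1/4}$. For $d\ge2N-1+N^{3/5}$, Lemma 5(ii) gives $\rho_{-1}(d)\le K\eta\log^5(1/\eta)$.

For $d$ between these ranges, let $M$ be the least integer with $2M-1+M^{3/5}\ge d$. Then $M\le N$ and $M\sim d/2$. Apply Lemma 5(i) with $M$ in place of $N$, $\sigma=-1$ and $\xi=2M^{-2/5}$. It provides an integer $l\ge d$ with $|l-2M|\le3M^{3/5}$ and

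$$\|y_l\|_M\ge\tfrac12\binom lM e^{-\log^4M}\ge2^l\exp(-Kd^{1/5}),$$

the last step by Stirling's formula. Therefore

$$\|y_d\|_N\ge\|y_d\|_M\ge2^{d-l}\|y_l\|_M\ge2^d\exp(-Kd^{1/5}).$$

Take $m=\lceil d^{1/5}\rceil$, which exceeds $\log N$ for large $N$. By (2.5), $\|(1+s)^my_d\|_N\le(Km/d)^{m/2}\|y_d\|_N$. Lemma 2 gives $\rho_{-1}(d)\le Km^{3/2}d^{-1/2}=o(1)$.

By (2.2), $Q'>0$ on $\mathcal I_3$ if $\eta$ is small and $N$ is large. We now fix such an $\eta<\frac12$.

*Proof for $\mathcal I_2$.* By Lemma 3, $Q/n$ and its $d$-derivatives converge uniformly on $\mathcal I_2\times\Psi$ to

$$R(d,\varphi)=\frac1{2\pi}\int_{-\pi}^{\pi}|1-e^{i\lambda}|^{2d}\,|\phi(e^{i\lambda};\varphi)\theta(e^{i\lambda};\varphi_0)|^2\,d\lambda \tag{2.6}$$

and its $d$-derivatives. As $\partial^2R/\partial d^2>0$, eventually $Q''>0$ on $\mathcal I_2$. The signs of $Q'$ at the endpoints are known, so $\mathcal I_2$ contains exactly one root, and it is simple.

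*Proof for $\mathcal I_4$.* Put $A(d)=a_N(-d)$ and $z=z(d)=N/(N-1-d)$. On $\mathcal I_4$ we have $|z|\le1/(1+\eta)$. For $0\le j\le N$,

$$\frac{a_{N-j}(-d)}{A(d)}=z^j\prod_{l=0}^{j-1}\frac{1-l/N}{1-lz/N}=:C_j(z),\qquad |C_j(z)|\le|z|^j\quad(|z|\le1). \tag{2.7}$$

For a scalar or vector power series $g$, define $J_N[g](z)=\sum_{j=0}^Ng_jC_j(z)$. Let $\mathbf e(s)=(1,s,s^2,\dots)\in\ell^2$. The coordinates of $A(d)J_N[g\mathbf e](z)$ are the first $N+1$ coefficients of $(1-s)^dg$ in reverse order, followed by zeros. Thus

$$\|(1-s)^dg\|_N=|A(d)|\;\|J_N[g\mathbf e](z)\|. \tag{2.8}$$

Also

$$\frac{A'(d)}{A(d)}=\sum_{l=0}^{N-1}\frac1{d-l}=-\frac zN\sum_{l=0}^{N-1}\frac1{1-lz/N},\qquad z'(d)=\frac{z^2}N. \tag{2.9}$$

By compactness it suffices to argue along subsequences on which $\varphi=\varphi_n\to\varphi_*$. Write $\mathbf F_N=J_N[\phi f\mathbf e]$, and let $F_N=J_N[\phi f]$ be its first coordinate. On $\mathcal I_4$, (2.9) gives $|A'/A|\ge|z|/2$. By (2.8), any root of $Q'$ in $\mathcal I_4$ therefore satisfies

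$$N\|\mathbf F_N(z)\|\le2\|\mathbf F_N'(z)\|. \tag{2.10}$$

By Lemma 6, $\mathbf F_N\to\phi(\cdot\,;\varphi_*)f\mathbf e$ locally uniformly in the unit disc. So (2.10) forces $z$ to lie within $o(1)$ of one of the finitely many real zeros of $f$ with modulus at most $1/(1+\eta)$.

Let $s_0$ be such a zero, of multiplicity $\mu$, and note that $s_0\ne0$. Write $\phi(s;\varphi_*)f(s)\sim\gamma(s-s_0)^\mu$ as $s\to s_0$, and put

$$b=|s_0|(1-s_0)^{1/2},\qquad \omega=|z-s_0|+N^{-1/2}.$$

Let $\zeta_1,\dots,\zeta_\mu$ be the zeros of the Hermite polynomial $H_\mu$, which are real and simple. By Lemma 6 and Hurwitz's theorem, $F_N$ has exactly $\mu$ zeros in a small fixed disc about $s_0$, namely

$$z_i=s_0+bN^{-1/2}\{\zeta_i+o(1)\}.$$

They are real, since nonreal zeros occur in conjugate pairs. By the maximum principle, $F_N(z)/\prod_i(z-z_i)$ converges uniformly in that disc to a function without zeros. Hence

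$$\|\mathbf F_N(z)\|\ge|F_N(z)|\ge c\,\omega^{\mu-1}\min_i|z-z_i|$$

there. Lemma 6 and Cauchy's estimate give $\|\mathbf F_N'(z)\|\le K\omega^{\mu-1}$. So (2.10) requires $|z-z_i|\le K/N$ for some $i$. Equivalently, $d=d_i+v$ with $v$ bounded, where $z(d_i)=z_i$.

It remains to find the shape of $Q$ on this scale. The following limits are uniform for bounded complex $v$. Put

$$\gamma_N=\gamma H_\mu'(\zeta_i)(bN^{-1/2})^{\mu-1}s_0^2/N.$$

By Lemma 6 and (2.9), $F_N(z(d_i+v))/\gamma_N\to v$. Now write

$$\mathbf F_N=F_N\,\mathbf e(s_0)+J_N[\phi f\{\mathbf e-\mathbf e(s_0)\}].$$

The function in square brackets vanishes to order $\mu+1$ at $s_0$. Applying Lemma 6 to it, and using $H_{\mu+1}(\zeta_i)=-H_\mu'(\zeta_i)$, we obtain

$$\mathbf F_N(z(d_i+v))/\gamma_N\to v\,\mathbf e(s_0)-(1-s_0)\mathbf e'(s_0).$$

By (2.9), $A(d_i+v)/A(d_i)\to(1-s_0)^v$. For real $s$,

$$\|\mathbf e\|^2=\frac1{1-s^2},\qquad\langle\mathbf e,\mathbf e'\rangle=\frac s{(1-s^2)^2},\qquad\|\mathbf e'\|^2=\frac{1+s^2}{(1-s^2)^3}.$$

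Regarding $Q$ as a polynomial and summing the squares of the coordinates, we conclude that

$$\frac{Q(d_i+v)}{\gamma_N^2A(d_i)^2}\to\frac{(1-s_0)^{2v}}{1-s_0^2}\left\{w^2+\frac1{(1+s_0)^2}\right\},\qquad w=v-\frac{s_0}{1+s_0}, \tag{2.11}$$

together with all derivatives in $v$. The limit is stationary where

$$\{w^2+(1+s_0)^{-2}\}\log(1-s_0)+w=0 .$$

This quadratic has discriminant $1-4\log^2(1-s_0)/(1+s_0)^2$. It has two simple real roots if $s_0\in\mathcal S$, and none if $s_0\notin[s_-,s_+]$. Lemma 4(d) excludes $s_0=s_\pm$.

Thus each $d_i$ contributes one local minimum and one local maximum when $s_0\in\mathcal S$, and no root otherwise. Since $d_i/N\to1-1/s_0$ and $\eta<\frac12$, these roots lie in $\mathcal I_4$. This proves the count and (ii).

Finally, (2.7) with $j=N$ gives $|A(d_i)|\ge|z_i|^{-N}$. By (2.11), $R_n$ is exponentially large at every root in $\mathcal I_4$, whereas it is bounded on $\mathcal I_2$. This proves (i). $\square$

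### 2.2. Local minimization of $R_n$

Consider the expanding parameter set $\mathcal T_n=[-B_1n,B_2n]\times\Psi$, where

$$0<B_1<1/s_+-1=0.865\ldots,\qquad 0<B_2<1-1/s_-=3.701\ldots. \tag{2.12}$$

Choosing $\mathcal T_n$ requires no knowledge of $\delta_0$. For Bloomfield's [5] model,

$$\theta(s;\varphi)=\exp(\varphi_1s+\dots+\varphi_ps^p), \tag{2.13}$$

which includes fractional noise, we obtain uniqueness in all parameters jointly.

**Theorem 2.2.** *Let (1.1), A1, A2 and (2.12) hold.*

*(i) Under (2.13) with $\Psi$ convex, almost surely for large $n$, $R_n$ has exactly one local minimizer on $\mathcal T_n$. It converges to $(\delta_0,\varphi_0)$.*

*(ii) For any $\theta$, almost surely for large $n$, $R_n$ has at least $\nu$ local minimizers on $\mathbb R\times\Psi$ outside $\mathcal T_n$, and none if $\nu=0$.*

*(iii) For fractional noise with i.i.d. $\varepsilon_t$, the probability that (1.2) has only one real root converges to $P(\nu=0)$, and $0<P(\nu=0)<1$.*

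*(iv) For Gaussian fractional noise,*

$$E\nu=\frac{\operatorname{artanh}s_+-\operatorname{artanh}s_-}{\pi}=0.3142\ldots,\qquad 0.70<P(\nu=0)<0.73,$$

*and (i) fails with positive probability if $B_1$ or $B_2$ exceeds its bound in (2.12).*

The minimizer in (i) eventually equals the estimate of [11] whenever $\delta_0$ is interior to the interval used there. Under the conditions of [11] it therefore has the same limiting normal distribution.

**Proof.** (i) By Theorem 2.1, on $\mathcal T_n$ the derivative $Q'$ is negative to the left of $\mathcal I_2$ and positive to its right. So all local minimizers have $(d,\varphi)\in\mathcal I_2\times\Psi$.

Under (2.13), $R_n$ is analytic in complex $(d,\varphi)$. By (2.1) it is locally bounded, uniformly in $n$, on $\operatorname{Re}d>-\frac12$. Lemma 3 applies on every compact set of real $\varphi$, so by Vitali's theorem the Hessian of $R_n$ converges uniformly on $\mathcal I_2\times\Psi$ to that of (2.6). The latter is positive definite, because $\log|1-e^{i\lambda}|,\cos\lambda,\dots,\cos p\lambda$ are linearly independent. Thus $R_n$ is eventually strictly convex on this convex set.

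The function (2.6) is the sum of squared coefficients of a power series with constant term 1, so it is minimized at $(0,\varphi_0)$. This gives the convergence.

(ii) Order the roots of (1.2) as $\delta_1(\varphi)<\dots<\delta_{2\nu+1}(\varphi)$. They are simple and constant in number, hence continuous in $\varphi$. For odd $i$, $\delta_i(\varphi)$ minimizes $R_n(\cdot,\varphi)$ between the neighboring roots, with $\pm\infty$ as the outermost neighbors. Minimizing $R_n(\delta_i(\varphi),\varphi)$ over $\Psi$ therefore gives a joint local minimizer. Conversely, every joint local minimizer solves (1.2).

(iii) Convergence follows from Theorem 2.1. After a change of sign if necessary, the support of $\varepsilon_1$ contains points $-a$ and $a'$ with $0<a\le a'$. Consider the series

$$\frac{a'}{1-s}\qquad\text{and}\qquad -a+\frac{a's}{1-s},$$

whose coefficients lie in the support. By independence, $U$ is arbitrarily close to either one, uniformly on $|s|\le0.6$, with positive probability. The first has no zero. The second changes sign at $a/(a+a')\in(0,\frac12]$, which belongs to $\mathcal S$ because $2\log2<\frac32$.

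(iv) The real zeros of $U$ are almost surely simple and have intensity $1/\{\pi(1-s^2)\}$ (see [13] and [14, Section 2.3]). This gives $E\nu$.

Next, $\nu$ is odd exactly when $U(s_-)U(s_+)<0$. These two Gaussian variables have correlation $1/\cosh(\pi E\nu)$, so

$$P(\nu\text{ odd})=\pi^{-1}\arccos\{1/\cosh(\pi E\nu)\}=0.2729\ldots.$$

The bounds follow from

$$P(\nu\text{ odd})\le P(\nu\ge1)\le\tfrac12\{E\nu+P(\nu\text{ odd})\}<0.294 .$$

Every subinterval of $\mathcal S$ contains a zero with positive probability, so the last assertion follows from Theorem 2.1(ii). $\square$

## 3. Multivariate extension

Now let $\mathbf x_t$ have $r$ components, each with its own memory parameter:

$$\mathbf x_t=\Lambda(-\boldsymbol\delta_0)\{\mathbf u_t\,1(t>0)\},\qquad \mathbf u_t=\Theta(L;\varphi_0)\boldsymbol\varepsilon_t, \tag{3.1}$$

where $\Lambda(\boldsymbol\delta)=\operatorname{diag}(\Delta^{\delta_1},\dots,\Delta^{\delta_r})$. The Gaussian criterion is $R_n^*=\det\Sigma_n$, where $\Sigma_n$ is the sample second moment matrix of $\Theta^{-1}(L;\varphi)\Lambda(\boldsymbol\delta)\mathbf x_t$.

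The difficulty of locating its minimum was one reason that [11] used a one-step estimate instead. Consistency of the global minimizer was subsequently proved in [15]. We show that the divergent region contains no stationary points within any fixed compact set, and that for vector fractional noise the stationary point is unique.

**A3.** The matrix $\Theta$ satisfies A1, with $\Theta(0;\varphi)=I_r$ and with "nonzero" replaced by "nonsingular". The $\boldsymbol\varepsilon_t$ are stationary, ergodic and serially uncorrelated, with mean zero and positive definite covariance matrix $\Sigma_0$.

**Theorem 3.1.** *Let (3.1) and A3 hold, and let $\mathcal D\subset\mathbb R^r$ be compact. Almost surely there is an $\eta>0$ such that the following hold for all large $n$.*

*(i) $\sum_{a=1}^r\partial R_n^*/\partial\delta_a<0$ at every point of $\mathcal D\times\Psi$ with $\min_a(\delta_a-\delta_{0a})\le-\frac12+\eta$.*

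*(ii) If $\Theta\equiv I_r$ and $\boldsymbol\delta_0$ is interior to $\mathcal D$, the gradient of $R_n^*$ has exactly one zero in $\mathcal D$. This zero converges to $\boldsymbol\delta_0$.*

**Proof.** (i) Put $N=n-1$ and $\mathbf d=\boldsymbol\delta-\boldsymbol\delta_0$. Let $\mathbf y$ have coordinates $y_a=(1-s)^{d_a}\sum_{t\ge1}u_{at}s^{t-1}$. The $r$ residual series are the coordinates of $\Theta^{-1}\mathbf y$, truncated at degree $N$.

Adding $t$ to every $\delta_a$ multiplies each residual series by $(1-s)^t$, which is an invertible operation on truncated series. For a large fixed $t$, Lemma 3 shows that the resulting series are eventually linearly independent throughout $\mathcal D\times\Psi$. Hence $R_n^*>0$ there. Differentiating the logarithm of the Gram determinant at $t=0$ gives

$$\frac12\sum_{a=1}^r\frac{\partial\log R_n^*}{\partial\delta_a}=\sum_{a=1}^r\beta(g_a), \tag{3.2}$$

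where $\beta$ is defined in Lemma 1 and $g_1,\dots,g_r$ is any orthonormal basis of the span of the residual series.

Inequalities (2.3) and (2.4) used only Lemmas 2 and 3 and the ergodic theorem, so they apply to each coordinate. They show that $\|(1-s)y_a\|_N=o(\|y_a\|_N)$ uniformly when $d_a\le-1$. When $d_a>-1$, (2.1) gives $\|(1-s)y_a\|_N\le KN^{1/2}$. If $\min_ad_a\le-\frac12+\eta$, then (2.1) and Lemma 3 give $\|\mathbf y\|_N^2\ge cN/\eta$. Thus, for large $N$,

$$\|(1-s)\mathbf y\|_N\le K\eta^{1/2}\|\mathbf y\|_N .$$

By A3 the same holds for $\Theta^{-1}\mathbf y$, with another $K$, and hence for at least one of its coordinates. Take that coordinate, truncated and normalized, as $g_1$. By Lemma 1, (3.2) is at most $\frac12\log(K\eta^{1/2})+(r-1)\log2$, which is negative for small $\eta$.

(ii) By (i), we need only consider $\min_ad_a\ge-\frac12+\eta$. There, by Lemma 3, $\Sigma_n$ converges with its derivatives to the matrix $\Sigma(\mathbf d)$ with entries $(\Sigma_0)_{ab}W(d_a,d_b)$. Gauss's summation formula and Euler's product give

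$$W(x,y)=\sum_{j\ge0}a_j(-x)a_j(-y)=\frac{\Gamma(1+x+y)}{\Gamma(1+x)\Gamma(1+y)}=\prod_{j\ge1}\frac{(j+x)(j+y)}{j(j+x+y)}.$$

From the product,

$$\frac{\partial}{\partial t}\log W(tx,ty)\Big|_{t=1}=\sum_{j\ge1}j\int_0^\infty e^{-jv}(1-e^{-xv})(1-e^{-yv})\,dv=:D(x,y).$$

The kernel $D$ is positive semidefinite, and $D(x,x)>0$ for $x\ne0$.

The derivative of $\Sigma(t\mathbf d)$ at $t=1$ is the entrywise product of $\Sigma(\mathbf d)$ and $\{D(d_a,d_b)\}$. By Schur's product theorem it is positive semidefinite, and it is nonzero for $\mathbf d\ne0$. Hence $\log\det\Sigma(\mathbf d)$ has a strictly positive radial derivative away from $\mathbf d=0$. Near $\mathbf d=0$,

$$\log\det\Sigma(\mathbf d)=\log\det\Sigma_0+\frac{\pi^2}6\operatorname{tr}\{\Sigma_0^{-1}\operatorname{diag}(\mathbf d)\,\Sigma_0\operatorname{diag}(\mathbf d)\}+O(\|\mathbf d\|^3),$$

and this quadratic form is positive definite. So the limit has a single stationary point, which is a nondegenerate minimum. Uniform convergence of two derivatives transfers this property to $R_n^*$. $\square$

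## 4. Further comments and extensions

(1) The zeros of $U$ in $\mathcal S$ depend on $u_t$ with geometrically decreasing weights. Whether false minima occur is therefore decided essentially by the first few observations. Further data move the false minima outward but do not remove them. For Gaussian fractional noise, their rescaled locations converge to the image under $s\mapsto1-1/s$ of the Pfaffian point process of [14], restricted to $\mathcal S$.

(2) Theorem 2.1 holds for each value of the short memory parameters. With an ARMA filter there may still be several joint local minima having $d\in\mathcal I_2$, since (2.6) need not be convex in $\varphi$.

(3) Real zeros also bear on one step of the consistency proof in [11]. Display (2.41) there requires $\int_0^1(1-v)^{\delta_0-\delta}dB(v)$, with $B$ a Brownian motion, to have no zero in an interval of values of $\delta$. This process is continuous and has nonsingular bivariate Gaussian distributions, so it changes sign with positive probability. The consistency theorem itself is unaffected. The lower bound it needs follows from Lemma 3 and the inequality $\|y_d\|_N\ge2^{d-d'}\|y_{d'}\|_N$, valid for $d\le d'$, on taking $d'$ slightly above $-\frac12$.

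(4) We have not counted the roots outside fixed compact sets in the vector model, nor treated estimated means or trends. Our results are asymptotic, and give no useful bound on the sample size at which the count settles at $2\nu+1$.

## 5. Technical lemmas

Lemmas 1, 2 and 6 are deterministic. In the notation of Lemma 1, $Q'(d)=2Q(d)\beta(g)$, where $g$ is $\phi y_d$ truncated at degree $N$ and normalized.

**Lemma 1.** *Let $g$ be a real polynomial of degree at most $N$ with $\|g\|_N=1$, and put $\beta(g)=\langle g\log(1-s),g\rangle_N$. Then*

$$\beta(g)\le\tfrac12\log\{2\|(1-s)g\|_N\}\le\log2 .$$

*If $q=g/(1-s)$ satisfies $\|(1+s)q\|_N\le\|q\|_N/10$, then $\beta(g)>0$.*

**Proof.** Let $\mathsf m$ be the probability measure $|g(e^{i\lambda})|^2d\lambda/2\pi$ on the unit circle. If $h$ has real square-summable coefficients, then $\langle hg,g\rangle_N=\int\operatorname{Re}h\,d\mathsf m$. In particular, $\beta=\int\log|1-s|\,d\mathsf m$. On the circle $|1-s|^2=2\operatorname{Re}(1-s)$, so Jensen's inequality gives

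$$e^{2\beta}\le2\langle(1-s)g,g\rangle_N\le2\|(1-s)g\|_N\le4 .$$

For the last claim, $g=2q-(1+s)q$ gives $\|q\|_N\le1/1.9$. Since $|\arg(1-s)|\le\pi/2$, Jensen's inequality and (2.1) give

$$\cos(\pi/8)\,e^{-\beta/4}\le\int\operatorname{Re}(1-s)^{-1/4}d\mathsf m\le\|(1-s)^{3/4}q\|_N\le\frac{2^{3/4}}{1.9}<\cos(\pi/8).\qquad\square$$

The next lemma is an inequality of Landau–Kolmogorov type, and its proof by polynomial approximation is classical; see [6]. We use Markov's inequality [17]: a polynomial of degree at most $m$, bounded by $B$ on an interval of length $t$, has derivative bounded there by $2m^2B/t$.

**Lemma 2.** *Let $h$ be $1-s$, $1+s$ or $1/(1-s)$, let $g$ be a real power series, and let $m\ge1$ be an integer. If $\|h^mg\|_N\le\epsilon^m\|g\|_N$, then $\|hg\|_N\le11m\epsilon\|g\|_N$.*

**Proof.** We may take $m\ge2$ and $\|g\|_N=1$. As $\operatorname{Re}h\ge0$, we have $\|e^{-th}\|_\infty\le1$ for $t\ge0$. For real $q$ with $\|q\|_N=1$, the function $\psi(t)=\langle e^{-th}g,q\rangle_N$ therefore satisfies $|\psi|\le1$ and $|\psi^{(m)}|\le\epsilon^m$. Since $m!\ge(m/e)^m$, its Taylor polynomial of degree $m-1$ at zero is bounded by 2 on $[0,m/(e\epsilon)]$. Markov's inequality gives $|\langle hg,q\rangle_N|=|\psi'(0)|\le4em\epsilon$. $\square$

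**Lemma 3.** *Let $\mathbf u_t$ be a stationary ergodic $r$-vector process with mean zero and bounded spectral density matrix. Let the matrix $\Phi(s;\varphi)$ have real Taylor coefficients, be analytic in $|s|<1$ and be continuous on $\{|s|\le1\}\times\Psi$. Almost surely, the sample second moment matrix of $\Phi(L;\varphi)\Lambda(\mathbf d)\{\mathbf u_t1(t>0)\}$ converges to $\operatorname{Var}\{\Phi(L;\varphi)\Lambda(\mathbf d)\mathbf u_t\}$. The convergence holds with all $\mathbf d$-derivatives, uniformly on compact subsets of $(-\frac12,\infty)^r\times\Psi$.*

**Proof.** First let $\mathbf d$ be rational and $\Phi$ a polynomial with rational coefficients. The ergodic theorem applies to the untruncated process. The truncation error $\mathbf v_t$ satisfies $E\|\mathbf v_t\|^2\le Kt^{-1-2\min_ad_a}$. So $\sum_t\|\mathbf v_t\|^2/t<\infty$ almost surely, and $n^{-1}\sum_{t\le n}\|\mathbf v_t\|^2\to0$ by Kronecker's lemma.

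The family $\Phi(\cdot\,;\varphi)$ is compact in the supremum norm, so finitely many such polynomials approximate it to any given accuracy. By (2.1), convergence holds uniformly in $\varphi$ at each rational $\mathbf d$.

The sample moments are polynomials in $\mathbf d$. By (2.1) they are locally bounded on $\{\operatorname{Re}d_a>-\frac12\text{ for all }a\}$, uniformly in $n$ and $\varphi$. Vitali's theorem, applied along convergent sequences of $\varphi$, completes the proof. $\square$

**Lemma 4.** *Under A1 and A2, the following hold almost surely.*

*(a) $|f_j|\le K(j+1)$, and $\|f\|_N^2\le KN$ for $N\ge1$.*

*(b) For large $N$, $\|y_{-1}\|_N\ge cN^{5/8}$, and $\|y_d\|_N\ge cN^{1/2}2^dd^{-1/4}$ for $1\le d\le N^{1/5}$.*

*(c) For $\sigma=\pm1$ and all small $\xi>0$, some $\xi'\in[\xi,1.1\xi]$ satisfies $|f(\sigma/(1+\xi'))|\ge\exp\{-\log^4(1/\xi)\}$.*

*(d) $f(s_-)\ne0$ and $f(s_+)\ne0$.*

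**Proof.** Part (a) follows from the ergodic theorem.

(b) Let $h$ be a real polynomial of degree at most $N/2$, and put $Z=\|hU\|_N^2\le\|hf\|_N^2$. The spectral density of $u_t$ is bounded away from zero, so $EZ\ge cN\sum h_j^2$.

We can write $Z=\sum_{i,j}M_{ij}\varepsilon_i\varepsilon_j$, where $M$ is symmetric, has rank at most $N+1$ and has norm at most $K\|h\|_\infty^2$. By A2, both $M_{ii}(\varepsilon_i^2-1)$ and $\varepsilon_i\sum_{j<i}M_{ij}\varepsilon_j$ are martingale differences. Hence $\operatorname{Var}Z\le K\sum M_{ij}^2\le KN\|h\|_\infty^4$, and

$$P(Z<EZ/2)\le KN^{-1}\|h\|_\infty^4\Big/\Big(\sum h_j^2\Big)^2 .$$

With $k=\lfloor N^{1/4}\rfloor$, apply this to $h=(1-s^k)/(1-s)$, for which $\sum h_j^2=k$. Apply it also to $h=(1-s)^l$, $1\le l\le k$, for which $\sum h_j^2\ge4^l/(2\sqrt l)$. The probabilities sum to at most $Kk^2/N\le KN^{-1/2}$, so the Borel–Cantelli lemma applies along powers of two.

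The claims follow from monotonicity of $\|\cdot\|_N$ in $N$ and the bounds $\|(1-s^k)y_{-1}\|_N\le2\|y_{-1}\|_N$ and $\|y_{\lceil d\rceil}\|_N\le2\|y_d\|_N$.

(c) Let $U_i(s)=\sum_{t\ge1}u_{i+t}s^{t-1}$, and let $I_k=\{\sigma/(1+\xi):1.04^{-k-1}\le\xi\le1.04^{-k}\}$. Chebyshev's extremal inequality [17] implies

$$|g(0)|\le(4/|I_k|)^{k^2}\max_{I_k}|g|$$

for real polynomials $g$ of degree at most $k^2$. Define the events

$$E_{ik}=\Big\{|u_{i+1}|\ge1/k,\ \ \max_{I_k}|U_i|<(2k)^{-1}(|I_k|/4)^{k^2}\Big\}.$$

For $0\le i<j\le k^2$, the function $U_i-s^{j-i}U_j$ is a polynomial of degree less than $k^2$ with constant term $u_{i+1}$. By the inequality above, $E_{ik}$ and $E_{jk}$ are disjoint. Stationarity then gives $P(E_{ik})\le k^{-2}$ for every $i$.

Almost surely, for each $i$ only finitely many $E_{ik}$ occur. Taking $i=T-1$ shows that $\max_{I_k}|f|\ge e^{-Kk^3}$ for large $k$. For small $\xi$, the interval $[\xi,1.1\xi]$ contains some $[1.04^{-k-1},1.04^{-k}]$ with $k\le K\log(1/\xi)$. This proves (c).

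(d) Fix $s\in\{s_-,s_+\}$. For $t\ge0$,

$$U(s)=E\{U(s)\mid\mathcal F_t\}+\theta(s;\varphi_0)s^tZ_t,\qquad Z_t=\sum_{j\ge1}\varepsilon_{t+j}s^{j-1}.$$

Let $q_t$ be the mass of the largest atom of the conditional law of $Z_t$ given $\mathcal F_t$. The sequence $q_t$ is stationary, and $q_t<1$ because the conditional variance is positive. Hence $P(q_t\to1)=0$. On the event $U(s)=0$, Lévy's zero–one law gives $q_t\ge P\{U(s)=0\mid\mathcal F_t\}\to1$. So this event is null. $\square$

**Lemma 5.** *Let $f$ satisfy (a) and (c) of Lemma 4. For $\sigma=\pm1$ and $\xi>0$, put*

$$d=N-1-\sigma N(1+\xi),\qquad\kappa=\log(1/\xi),\qquad \tau=\begin{cases}N\xi,&\sigma=1,\\ N\xi^2,&\sigma=-1.\end{cases}$$

*There exist $\xi_0>0$, $N_0$ and $K$ such that, whenever $\xi\le\xi_0$, $N\ge N_0$ and $\tau\ge N^{1/25}$:*

*(i) some integer $l$ with $|l-d|\le N\xi/4$ satisfies $\|y_l\|_N\ge\frac12|A(l)|e^{-\kappa^4}$;*

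*(ii) $\rho_\sigma(d)\le K\xi\kappa^5$.*

**Proof.** (i) Choose $x=\sigma/(1+\xi')$ as in Lemma 4(c), so that $|f(x)|\ge e^{-\kappa^4}$. For $i\ge0$ put

$$\pi_i(l)=|x|\,x^i\,a_i(-l)(1-x)^{-l-1},$$

where $l$ ranges over the negative integers if $\sigma=1$, and over the nonnegative integers if $\sigma=-1$.

These are negative binomial probabilities. Let $X$ be geometric, with $P(X=k)=(1-q)q^k$ for $k\ge0$. Under $\pi_i$, the variable $l+1$ is a sum of $i+1$ independent copies of $-X$ with $q=1-x$ if $\sigma=1$, and of $1+X$ with $q=1/(1-x)$ if $\sigma=-1$. In both cases each summand has mean $1-1/x$.

Let $\mathcal L$ be the set of integers within $N\xi/4$ of $d$, and write $y_{l,N}$ for the coefficient of $s^N$ in $y_l$. Then

$$\sum_{l\in\mathcal L}\pi_N(l)\,\frac{y_{l,N}}{A(l)}=\sum_{j=0}^Nf_jx^j\,\pi_{N-j}(\mathcal L). \tag{5.1}$$

For $j\le\tau/(40\xi)$, the mean of $\pi_{N-j}$ differs from $d$ by at most

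$$N(\xi'-\xi)+|1-j|\,|1-1/x|\le N\xi/5 .$$

Since $q\le3/4$, we have $\log Ee^{v(X-EX)}\le Kqv^2$ for $|v|\le1/10$. Chernoff's bound with $v=\pm c\xi/q$ gives, for these $j$,

$$1-\pi_{N-j}(\mathcal L)\le2\exp(-cN\xi^2/q)\le2e^{-c\tau}.$$

For $j>\tau/(40\xi)$ we have $|x|^{j/2}\le e^{-c\tau}$. By Lemma 4(a), (5.1) therefore differs from $f(x)$ by at most $K\xi^{-2}e^{-c\tau}$. As $\xi\ge1/N$ and $\tau\ge N^{1/25}$, this is less than $\frac12e^{-\kappa^4}$ for large $N$. The weights $\pi_N(l)$ sum to at most one, which proves (i).

(ii) For complex $w$ let $\mathbf G(w)=J_N[f\mathbf e](z(w))$, so that $\|y_w\|_N=|A(w)|\,\|\mathbf G(w)\|$ by (2.8). On the disc $|w-d|\le3N\xi/4$ we have $|z(w)|\le1/(1+\xi/4)$. By (2.7), $\mathbf G$ is analytic there and $\|\mathbf G\|\le K\xi^{-3}$. Put

$$M(t)=\max_{|w-d-1|\le t}\|\mathbf G(w)\|,\qquad t_0=N\xi/3 .$$

Then $M(2t_0)\le K\xi^{-3}$, while $M(t_0)\ge\frac12e^{-\kappa^4}$ by (i). By Hadamard's three circles theorem, $\log M$ is convex in $\log t$. For small $\xi$ its slope on $t\le t_0$ is thus at most $2\kappa^4$, and

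$$M(t)\le t^{2\kappa^4}M(1),\qquad1\le t\le t_0 .$$

If $|w-d-1|\le1$, then $\operatorname{Re}(w-d)\ge0$, so $\|y_w\|_N\le K\|y_d\|_N$ by (2.1). On the same disc, (2.9) gives $|A'/A|\le\kappa+K$. Hence $M(1)\le K\xi^{-2}\|\mathbf G(d)\|$.

Let $m=\lceil\kappa^5\rceil$. Take $t=m$ if $\sigma=1$, and $t=2m/\xi$ if $\sigma=-1$. For small $\xi$ and large $N$ we have $t\le\min(t_0,\xi^{-2})$, and so

$$M(t)\le e^{5m}\|\mathbf G(d)\|. \tag{5.2}$$

Suppose $\sigma=1$. For $w=d,\dots,d+m-1$,

$$0<\frac{A(w+1)}{A(w)}=\frac{-w-1}{N-w-1}\le\xi .$$

With (5.2), this gives $\|(1-s)^my_d\|_N=\|y_{d+m}\|_N\le(e^5\xi)^m\|y_d\|_N$.

Suppose $\sigma=-1$. By (2.9), $A'(d+v)/A(d+v)=\log2+O(\xi)$ for $|v|\le N\xi$. With (5.2), this shows that $V(v)=2^{-v}y_{d+v}$ satisfies $\|V(v)\|_N\le K^m\|y_d\|_N$ for $|v-1|\le2m/\xi$. The $m$th forward difference of $V$ at zero is $\{-(1+s)/2\}^my_d$. Cauchy's estimate on circles of radius $m/\xi$ gives

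$$\|(1+s)^my_d\|_N\le2^m\max_{0\le v\le m}\|V^{(m)}(v)\|_N\le2^m\,m!\,(\xi/m)^mK^m\|y_d\|_N .$$

In both cases $\|(1-\sigma s)^my_d\|_N\le(K\xi)^m\|y_d\|_N$, and Lemma 2 proves (ii). $\square$

In the last lemma,

$$H_\mu(\zeta)=\sum_{2k\le\mu}\frac{(-1)^k\,\mu!}{2^k\,k!\,(\mu-2k)!}\,\zeta^{\mu-2k}$$

is the Hermite polynomial. Hermite limits of a similar kind are known for Jensen polynomials [7].

**Lemma 6.** *Let $h_N$ be analytic in the unit disc, with scalar or $\ell^2$ values, and let $h_N\to h$ locally uniformly. Then $J_N[h_N]\to h$ locally uniformly. Further, let $s_0$ be real with $0<|s_0|<1$, and put $g_N=(s-s_0)^\mu h_N$, $b=|s_0|(1-s_0)^{1/2}$ and $\omega=|z-s_0|+N^{-1/2}$. Then $\|J_N[g_N](z)\|\le K\omega^\mu$ on compact subsets of the disc, and*

$$(N^{1/2}/b)^\mu\,J_N[g_N](s_0+b\zeta N^{-1/2})\to H_\mu(\zeta)\,h(s_0)$$

*locally uniformly in $\zeta\in\mathbb C$.*

**Proof.** For $j\ge1$ and $|z|\le1$, expand

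$$\prod_{l=0}^{j-1}\frac{1-lx}{1-lzx}=\exp\Big\{-\sum_{k\ge1}\frac{x^k(1-z^k)}k\sum_{l=0}^{j-1}l^k\Big\}=\sum_{k\ge0}P_k(j,z)x^k .$$

Each $P_k$ is a polynomial in $(j,z)$. Its degree in $j$ is $2k$, with leading coefficient $\{-(1-z)/2\}^k/k!$.

The product is bounded by 3 for complex $|x|\le1/(2j^2)$. Cauchy's estimates therefore give $|P_k|\le3(2j^2)^k$ and, for $N\ge4j^2$,

$$\Big|C_j(z)-z^j\sum_{k=0}^{\mu}N^{-k}P_k(j,z)\Big|\le K|z|^j(j^2/N)^{\mu+1}.$$

For $N<4j^2$ the same bound follows from (2.7), on setting $C_j=0$ for $j>N$.

Multiply by the Taylor coefficients of $g_N$ and sum over $j$. This gives, locally uniformly,

$$J_N[g_N]=\sum_{k=0}^\mu N^{-k}D_kg_N+O(N^{-\mu-1}).$$

Here $D_0$ is the identity, and $D_k$ is a differential operator with polynomial coefficients and leading term

$$\frac{\{-z^2(1-z)/2\}^k}{k!}\,\frac{d^{2k}}{dz^{2k}} .$$

The case $\mu=0$ gives the first assertion. The second follows from $g_N^{(i)}(z)=O(\omega^{\mu-i})$ and $N^{-k}\le\omega^{2k}$.

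At $z=s_0+b\zeta N^{-1/2}$, every contribution is $o(N^{-\mu/2})$ except those of the leading terms with $2k\le\mu$. Their sum is $(bN^{-1/2})^\mu\{H_\mu(\zeta)h(s_0)+o(1)\}$. $\square$
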